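# On the logarithmic lower bound for prior concentration rates

Claude

*Autonomous unpublished manuscript*

## Summary

Lijoi, Prünster & Walker (2007) stated that a prior without point masses cannot have a concentration rate faster than $\sqrt{(\log n)/n}$ at a density in its support. In this generality the statement is false: such priors can have rates arbitrarily close to $n^{-1/2}$. We give a very short proof of the bound under one further condition, namely that the prior mass of small neighbourhoods of the true density is at most a power of their radius. We also show that this condition is necessary. For any prior, it holds at all densities outside a set of Hausdorff dimension zero in the Hellinger metric. For Pólya trees, and for infinite-dimensional exponential families with positive variances, it holds at every density.

*Key words:* Chi-squared distance; Hausdorff dimension; Local dimension; Prior concentration; Rates of convergence.

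## 1. Introduction

Since Schwartz (1965), the frequentist study of posterior distributions has rested on the mass that the prior assigns to Kullback–Leibler neighbourhoods of the true density $f_0$. Positivity of this mass gives weak consistency. Quantitative versions of the requirement appear in the theorems on rates of convergence of Ghosal, Ghosh & van der Vaart (2000), Shen & Wasserman (2001) and Walker, Lijoi & Prünster (2007). The rate they deliver is the larger of two sequences. One of them, $\eta_n$, reflects the size of the model. The other, $\phi_n$, is the prior concentration rate.

Lijoi, Prünster & Walker (2007), henceforth LPW, asked how small $\phi_n$ can be. Their Theorems 1 and 2 assert, for two notions of concentration, that $\phi_n$ is at least of order $\sqrt{(\log n)/n}$ whenever $f_0$ is in the support of a prior without point masses. Both theorems are false as stated, so no proof of them at full strength is possible. We are not aware of an earlier correction. Our purpose is to find exactly when the conclusion holds, and to prove it in all those cases as simply as possible. The answer is a power bound on the mass of small neighbourhoods, from which the conclusion follows by one chain of inequalities.

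The tools are familiar. Reading a rate off a small ball estimate is standard practice; see Ghosal *et al.* (2000) and, for lower bounds, Castillo (2008). The power bound is an analogue, for divergences, of the positivity of the lower local dimension of a measure. Our Cantor-type construction and covering argument are standard devices of that theory (Falconer, 1997). Local dimensions have recently been used by Xu, He & Moka (2026) to study Bayesian updating for a fixed data set. A logarithmic lower bound that holds outside a negligible set of parameters goes back to Rissanen (1984), in the context of coding; see also Barron & Hengartner (1998).

Section 2 contains the corrected theorem, the counterexample and the result on exceptional densities. In Section 3 we check the power bound for the two classes of priors studied by LPW. Section 4 discusses what the results do and do not say about the posterior. All proofs are collected in the Appendix, and none uses a result of LPW.

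## 2. The scope of the lower bound

### 2.1. Notation and the original statements

Let $\mathbb F$ be the set of probability densities with respect to a $\sigma$-finite measure $\lambda$ on a Polish space, with densities that agree almost everywhere identified. It carries the Hellinger metric $h(f,g)=\{\int(\sqrt f-\sqrt g)^2\,d\lambda\}^{1/2}$, and $\Pi$ is a Borel probability measure on it. We write $F$ and $F_0$ for the distributions with densities $f$ and $f_0$, and put

$$
d_{KL}(f,f_0)=\int f_0\log\frac{f_0}{f}\,d\lambda,\qquad
V(f,f_0)=\int f_0\Big(\log\frac{f_0}{f}\Big)^2d\lambda,\qquad
d_2(f,f_0)=\int\frac{f_0^2}{f}\,d\lambda-1 .
$$

For every measurable set $A$,

$$
|F(A)-F_0(A)|^2\le h^2(f,f_0)\le d_{KL}(f,f_0)\le d_2(f,f_0). \tag{1}
$$

The first inequality follows from the Cauchy–Schwarz inequality, and the other two from $1-1/t\le\log t\le t-1$.

The two notions of concentration are described by the nondecreasing functions

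$$
p_1(x)=\Pi\{f: d_2(f,f_0)<x\},\qquad
p_2(x)=\Pi\{f: d_{KL}(f,f_0)\le x,\ V(f,f_0)\le x\}.
$$

By (1),

$$
p_i(x)\le\Pi\{f:h(f,f_0)\le\sqrt x\},\qquad i=1,2. \tag{2}
$$

Let $p$ be either function. We call a positive sequence $x_n\to0$ *admissible* for $p$ if, for some $C>0$ and all large $n$,

$$
p(x_n)\ge e^{-Cnx_n}. \tag{3}
$$

This covers both settings of LPW. Their usual prior concentration rate is a sequence $\phi_n$ such that $\phi_n^2$ is admissible for $p_2$. Their $\chi^2$ prior concentration rate is a sequence $\beta_n\downarrow0$ with $p_1(\beta_n)>(1+\beta_n)^{-cn}$ for some $c>0$ and all large $n$. Since $x/2<\log(1+x)\le x$ on $(0,1]$, this inequality is equivalent to admissibility for $p_1$. They then set

$$
\phi_n^2=\kappa^2\{\log(1+\beta_n)-n^{-1}\log p_1(\beta_n)\},\qquad \kappa>1,
$$

which lies between $\kappa^2\log(1+\beta_n)$ and $\kappa^2(1+c)\log(1+\beta_n)$. In both settings, therefore, $\phi_n^2$ has the order of an admissible sequence.

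In these terms, Theorems 1 and 2 of LPW assume that $\Pi$ has no point masses and that $p(x)>0$ for all $x>0$, with $p=p_1$ and $p=p_2$ respectively. Both conclude that admissible sequences satisfy

$$
\liminf_{n\to\infty}\frac{nx_n}{\log n}>0. \tag{4}
$$

Their Theorem 1 also asserts that $\beta_n$ exceeds a multiple of $(\log n)^{-\alpha}n^{\tau-1}$, with $\alpha>1$ and $0<\tau<1$. We read this in its weakest sense, as holding for some such exponents. After reducing $\tau$ to absorb the logarithm, it becomes

$$
\liminf_{n\to\infty}n^{1-\tau}x_n>0\quad\text{for some }\tau\in(0,1). \tag{5}
$$

### 2.2. The corrected bound

The first result says what follows from the original hypotheses, and what must be added to obtain (4) or (5).

**Theorem 1.** *Let $p$ be $p_1$ or $p_2$, and suppose that $p(x)>0$ for all $x>0$.*

(i) *If $\Pi(\{f_0\})=0$, every admissible sequence satisfies $nx_n\to\infty$.*

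(ii) *Every admissible sequence satisfies (4) if and only if there are $K,s>0$ such that*

$$
p(x)\le Kx^s\quad\text{for all small }x>0. \tag{6}
$$

*In that case $\liminf nx_n/\log n\ge s/C$, with $C$ as in (3).*

(iii) *Every admissible sequence satisfies (5) if and only if there is $\gamma>0$ such that $p(x)\le\exp(-x^{-\gamma})$ for all small $x>0$. In that case one can take $\tau=\gamma/(1+\gamma)$.*

*Both equivalences remain true if only decreasing admissible sequences are considered.*

Part (ii) gives $\phi_n\ge C'\sqrt{(\log n)/n}$ for large $n$, for both notions of concentration, in every case in which that assertion is true. The next result shows that the absence of point masses yields nothing beyond part (i).

**Theorem 2.** *Let $(x_n)$ be any positive sequence with $x_n\to0$ and $nx_n\to\infty$. There is a prior on the Lebesgue densities on $[0,1]$, without point masses, such that for every $f_0$ in its Hellinger support the functions $p_1$ and $p_2$ are positive on $(0,\infty)$ and*

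$$
p_i(x_n)\ge2^{-nx_n},\qquad i=1,2,\quad n\ge1.
$$

*In particular, $(x_n)$ is admissible for both.*

Taking $x_n=(\log\log n)/n$ for large $n$ contradicts both theorems of LPW. A larger support does not restore them. Indeed, mixing this prior in equal parts with any other prior without point masses reduces $p_i$ by at most a factor of two, so $(x_n)$ remains admissible at the same densities $f_0$.

The error lies in Lemma 2 of LPW, which claims that the absence of point masses implies (6) with $s=1$. When the law of $F(A)$ is singular, its proof appeals to the vanishing of the derivative of that law almost everywhere. This gives no information at the particular point $F_0(A)$. Theorems 1 and 2 together show that (6) can fail for every $s>0$.

The polynomial bound (5) can fail even when (6) holds with $s=1$. Let $f_0=1$ on $[0,1]$, let $f$ equal $1+\theta$ on $[0,1/2)$ and $1-\theta$ on $[1/2,1]$, and let $\theta^2$ be uniform on $(0,1)$, with $\theta>0$. Then $d_2(f,f_0)=\theta^2/(1-\theta^2)$, so $p_1(x)=x/(1+x)$. Hence $x_n=(\log n)/n$ is admissible with $C=1$. This example also attains the constant $s/C$ in Theorem 1(ii).

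The logarithmic bound does survive, with no further assumption on the prior, if a small set of true densities is excluded. Recall that a subset of a metric space has Hausdorff dimension zero if, for all $t,\varepsilon>0$, it can be covered by countably many sets $U_j$ with $\sum_j(\operatorname{diam}U_j)^t<\varepsilon$.

**Theorem 3.** *For every prior $\Pi$ there is a set $E$ of Hausdorff dimension zero in $(\mathbb F,h)$ such that, whenever $f_0\notin E$, both $p_1$ and $p_2$ satisfy (6). For such $f_0$, every admissible sequence satisfies (4).*

For instance, let $g_0\ne g_1$ be densities and put $g_t=(1-t)g_0+tg_1$. By (1), $h(g_t,g_{t'})$ is at least a positive multiple of $|t-t'|$. Hence (4) holds at $f_0=g_t$ for Lebesgue-almost every $t\in[0,1]$. The set $E$ need not be negligible for the prior itself: in the counterexample above it contains the whole support.

## 3. On the verification of the power bound

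For a specific prior, one-dimensional information is often enough to remove the exceptional set. The following use of a single random probability is taken from LPW. Suppose that, for some set $A$ and some $K,b>0$,

$$
\Pi\{f:|F(A)-F_0(A)|\le r\}\le Kr^b\quad\text{for all small }r>0. \tag{7}
$$

Then (1) and (2) give (6) with $s=b/2$ for both $p_1$ and $p_2$. In particular, (4) holds if $F(A)$ has a density that is bounded near $F_0(A)$, which includes the regular case considered in the proof of Lemma 2 of LPW.

### 3.1. Exponential families of infinite dimension

Following Leonard (1978) and Lenk (1988), consider the random density on $[0,1]$

$$
f\propto\exp\Big(\sum_{j\ge1}\theta_j\psi_j\Big).
$$

Here the $\psi_j$ form an orthonormal basis of $L^2[0,1]$, from which the constant function may be omitted. The $\theta_j$ are independent $N(0,\sigma_j^2)$ variables. We assume that the expression defines a density almost surely.

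**Proposition 1.** *If $\sigma_j>0$ for all $j$, then for every density $f_0$ both $p_1$ and $p_2$ satisfy (6) with $s=1/2$. Hence every admissible sequence satisfies (4).*

### 3.2. Pólya trees

Consider a Pólya tree on $[0,1]$ (Lavine, 1992) with Beta$(a_k,a_k)$ splitting variables at level $k$. We assume that $\sum_k a_k^{-1}<\infty$, so that it is a prior on densities. Only the first split is needed.

**Proposition 2.** *For every density $f_0$, both $p_1$ and $p_2$ satisfy (6) with $s=\min(a_1,1)/2$. Hence every admissible sequence satisfies (4).*

## 4. Discussion

One might hope to rescue the original claim by applying it to the overall rate $\max(\eta_n,\phi_n)$. The prior of Theorem 2 rules this out too. LPW require of $\eta_n$ that

$$
e^{-n\eta_n^2/16}\sum_j\Pi(A_{n,j})^{1/2}\to0
$$

for a covering of $\{f:h(f,f_0)>\eta_n\}$ by sets $A_{n,j}$ of Hellinger radius smaller than $\eta_n$. In the construction of Section A.2, fixing the first $m=\lfloor nx_n\rfloor$ coordinates splits the support into $2^m$ sets of mass $2^{-m}$ and diameter at most $\sqrt{x_n}$. The rest of $\mathbb F$ is covered by countably many null sets of the same size. The sum is then at most $2^{nx_n/2}$, and $\eta_n=4\sqrt{x_n}$ meets the requirement.

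Finally, our bounds concern the rates that the prior mass condition (3) can certify. They are not lower bounds on the actual spread of the posterior. In a regular parametric model with a continuous positive prior density, (6) holds and yet the posterior contracts at rate $n^{-1/2}$. Ghosal *et al.* (2000) recover that rate by working with ratios of prior masses. Lower bounds for the posterior itself need a further argument, such as that of Castillo (2008).

## 5. Appendix

**A.1. Proof of Theorem 1.** We begin with the logarithmic bound. Assume (3) and (6), and fix $0<a<s/C$. If $n$ is large and $x_n\le a(\log n)/n$, then

$$
n^{-Ca}\le e^{-Cnx_n}\le p(x_n)\le K\Big(\frac{a\log n}{n}\Big)^s .
$$

Since $Ca<s$, this can happen for only finitely many $n$. Thus $\liminf nx_n/\log n\ge s/C$, which proves sufficiency in (ii).

For (i), inequality (2) gives $p(x_n)\to0$, because the Hellinger balls decrease to $\{f_0\}$. By (3), $Cnx_n\ge-\log p(x_n)\to\infty$.

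For sufficiency in (iii), the hypothesis and (3) give $x_n^{-\gamma}\le Cnx_n$ for large $n$. That is, $x_n\ge(Cn)^{-1/(1+\gamma)}$.

It remains to prove necessity in (ii) and (iii). Put

$$
z_n=\inf\{x>0:p(x)\ge e^{-nx}\},\qquad x_n^*=z_n+1/n .
$$

The set in braces is a half-line that grows with $n$. Since $p$ is positive, it contains any given $x>0$ for large $n$. Hence $x_n^*$ decreases to zero and is admissible with $C=1$. If $b_n\ge1$ and $nx_n^*>b_n+1$, then $1/n\le b_n/n<z_n$, and so

$$
p(1/n)\le p(b_n/n)<e^{-b_n}. \tag{8}
$$

If $x_n^*$ satisfies (4), then (8) holds for large $n$ with $b_n=a\log n$, for some $a>0$. If it satisfies (5), then (8) holds for large $n$ with $b_n=n^{\tau/2}$. Given a small $x>0$, take $n=\lfloor1/x\rfloor$, so that $x\le1/n\le2x$. In the first case we obtain $p(x)\le(2x)^a$. In the second we obtain $p(x)\le\exp\{-(2x)^{-\tau/2}\}\le\exp(-x^{-\tau/4})$. ∎

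**A.2. Proof of Theorem 2.** For $k\ge1$, let

$$
t_k=4^{-k}\min\big(\{1\}\cup\{\sqrt{x_n}:nx_n<k\}\big).
$$

The minimum is over a finite set, because $nx_n\to\infty$. Hence $t_k>0$. For $\xi\in\{0,1\}^{\mathbb N}$ define

$$
f_\xi(y)=1+\sum_{k\ge1}\xi_kt_k\cos(2\pi ky),\qquad y\in[0,1].
$$

Since $\sum_k t_k\le1/3$, this is a density bounded below by $2/3$. The map $\xi\mapsto f_\xi$ is injective, as one sees from the Fourier coefficients. It is continuous for the uniform norm, and hence for $h$. Let $\Pi$ be the law of $f_\xi$ when the $\xi_k$ are independent fair coin tosses. Then $\Pi$ has no point masses, and its support is the compact set of all the $f_\xi$.

Fix $f_0=f_\zeta$ in this set. With probability at least $2^{-nx_n}$ we have $\xi_k=\zeta_k$ for all $k\le nx_n$. On that event,

$$
\|f_\xi-f_0\|_\infty\le\sum_{k>nx_n}4^{-k}\sqrt{x_n}\le\frac{\sqrt{x_n}}{3}.
$$

Both densities are at least $2/3$, so $|\log(f_0/f_\xi)|\le\sqrt{x_n}/2$, and

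$$
d_{KL}(f_\xi,f_0)\le d_2(f_\xi,f_0)=\int_0^1\frac{(f_0-f_\xi)^2}{f_\xi}\,dy\le\frac{x_n}{6},
\qquad V(f_\xi,f_0)\le\frac{x_n}{4}.
$$

Thus $p_i(x_n)\ge2^{-nx_n}$ for $i=1,2$. Since $x_n\to0$ and $p_i$ is nondecreasing, $p_i$ is positive on $(0,\infty)$. ∎

**A.3. Proof of Theorem 3.** Write $M(g,r)=\Pi\{f:h(f,g)\le r\}$. Let $E$ be the set of $g\in\mathbb F$ for which $M(g,r)$ is not $O(r^s)$, as $r\downarrow0$, for any $s>0$. If $f_0\notin E$, then (2) gives (6), and (4) follows from the first paragraph of Section A.1.

Fix $s>0$, and put $r_k=2^{-k}$ and $E_k=\{g:M(g,r_k)>r_k^s\}$. Points of $E_k$ at mutual distances greater than $2r_k$ are the centres of disjoint balls, each of mass greater than $r_k^s$. There are therefore fewer than $r_k^{-s}$ of them. Choosing a maximal such family, we cover $E_k$ by fewer than $r_k^{-s}$ balls of radius $2r_k$.

If $g$ belongs to only finitely many $E_k$, then $M(g,r)\le(2r)^s$ for all small $r$, and so $g\notin E$. Hence $E\subset\bigcup_{k\ge N}E_k$ for every $N$. The resulting covering of $E$ by sets $U_j$ satisfies

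$$
\sum_j(\operatorname{diam}U_j)^{2s}\le\sum_{k\ge N}r_k^{-s}(4r_k)^{2s}=4^{2s}\sum_{k\ge N}2^{-ks},
$$

which tends to zero as $N\to\infty$. As $s>0$ was arbitrary, $E$ has Hausdorff dimension zero. ∎

**A.4. Proof of Proposition 1.** Some $\psi_j$ is not almost everywhere constant on $\{f_0>0\}$. Otherwise every function in $L^2[0,1]$ would be almost everywhere constant on this set of positive measure. Fix such a $j$. Choose $u<v$ and $m>0$ so that $A=\{\psi_j\le u\}$ and $A'=\{\psi_j\ge v\}$ both have $F_0$-probability at least $m$.

Condition on all coefficients other than $\theta_j$, and let $f_t$ denote the density obtained when $\theta_j=t$. For $0<r\le m/2$, let $T$ be the set of $t$ for which $f_t$ is defined and $h(f_t,f_0)\le r$. For $t\in T$, put $L(t)=\log\{F_t(A')/F_t(A)\}$. By (1),

$$
\big|L(t)-\log\{F_0(A')/F_0(A)\}\big|\le4r/m .
$$

If $t<t'$ are in $T$, then $f_{t'}$ is proportional to $e^{(t'-t)\psi_j}f_t$, and so

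$$
L(t')-L(t)\ge(v-u)(t'-t).
$$

Hence $T$ has diameter at most $8r/\{m(v-u)\}$, whatever the values of the other coefficients. The variable $\theta_j$ is independent of them and has a bounded density. It follows that $\Pi\{f:h(f,f_0)\le r\}\le Kr$ for a constant $K$, and (2) gives (6) with $s=1/2$. ∎

**A.5. Proof of Proposition 2.** Let $A$ be one of the two sets of the first partition, so that $F(A)$ has the Beta$(a_1,a_1)$ law. If $a_1\ge1$, its density is bounded. If $a_1<1$, its density is at most a multiple of $y^{a_1-1}+(1-y)^{a_1-1}$, whose integral over any subinterval of $[0,1]$ of length $\ell$ is at most $2\ell^{a_1}/a_1$. In both cases (7) holds with $b=\min(a_1,1)$, whatever the value of $F_0(A)$. ∎
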